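# The Token Cost of Black-Box Change Detection in Smoothed Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who sees only sampled tokens can notice a very small change in a language model by querying a *border input*, a prompt whose two largest logits are nearly tied. The existing theory takes such a prompt as given. We determine the cost of the whole audit, counting the search and every input and output token.

We study softmax transformers of bounded depth, weight norms and embedding dimension, with arbitrary width and randomly perturbed embeddings and output biases. We assume exact arithmetic, a free choice of temperature, and known pairs of long prompts with different greedy answers. The vocabulary size is polylogarithmic in $1/\varepsilon$ and at least $\ln^2(1/\varepsilon)$. In the worst case over this class, detecting a change that moves logit gaps by $\varepsilon$ costs
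$$\exp\Big((1+o(1))\sqrt{2\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}\Big)$$
tokens, which is less than any positive power of $1/\varepsilon$. The upper bound comes from an algorithm that constructs a border input without knowing the architecture. The lower bound uses models whose width grows with the budget, and it covers all adaptive auditors, including those that read long outputs.

## 1 Introduction

The model behind an LLM API can be altered without notice, and a customer who wants to check it pays for every token. Sampling at a fixed positive temperature needs about $\varepsilon^{-2}$ tokens to notice that the logits have moved by $\varepsilon$.

Chauvin et al. (2026a) found a way around this. If the two largest logits on a prompt are tied, the signal-to-noise ratio of almost every small weight change diverges as the temperature tends to zero. Their method, B3IT, looks for such border inputs by trying prompts at random.

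This moves the difficulty into the search. Exact ties have probability zero, and Chauvin et al. attribute the ones they observe to rounding and nondeterminism. Their search found none on 22% of the endpoints tested. A gap below $\varepsilon$ would serve as well as a tie, but blind search needs about $1/\varepsilon$ candidates to find one. Bisection stalls because prompts are discrete. So it is unclear whether good border inputs exist, what they cost, and whether some other strategy is cheaper.

We answer these questions for the smoothed transformers defined in Section 2. Their depth, norms and embedding dimension are bounded, and their vocabulary grows polylogarithmically in $1/\varepsilon$. The auditor knows long prompts with different greedy answers, and the API uses exact arithmetic. Throughout, $n=\ln(1/\varepsilon)$.

**Contributions.**
**(1)** We prove that a prompt with top-two gap below $\varepsilon$ can be obtained, with high probability, by rewriting only $n^{1+o(1)}$ tokens of a prompt found by bisection.
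**(2)** We give a black-box algorithm that finds such a prompt and detects the change with $\exp((1+o(1))\sqrt{2n\ln n})$ tokens in total.
**(3)** We prove a matching worst-case lower bound. Chauvin et al. leave multi-token observations as an open direction. In this setting they cannot improve the leading term of the exponent.
**(4)** We show that if the API forbids temperatures below $\tau_{\min}\le1$, the cost is $(1+\tau_{\min}/\varepsilon)^2$ up to a factor $\varepsilon^{o(1)}$.

**Roadmap.** Section 2 gives the model. Section 3 states the main theorem and shows that border inputs exist. Section 4 presents the algorithm and its optimality, and Section 5 discusses earlier work. Proofs are in Appendix B.

## 2 System model

A language model maps a nonempty context $x$ over the vocabulary $\{1,\dots,V\}$ to logits $z(x)\in\mathbb R^V$. A request specifies a prompt, a temperature $\tau\ge0$ and a number of tokens to generate. Each token is drawn from $\mathrm{softmax}(z/\tau)$ at the current context, or greedily if $\tau=0$. The **cost** of a request is its number of input and output tokens.

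**Transformers.** Fix constants $s\ge1$, $D\ge2$, $B\ge3$ and $0<\sigma\le1/10$. We assume $n^2\le V\le n^B$.

Token $v$ has an embedding $e_v\in[-1,1]^s$, and position $i$ starts in the state $Ue_{x_i}+p_i$. There follow at most $D$ residual blocks, each made of causal multi-head softmax attention and an MLP. An affine head, not tied to the embeddings, reads the logits at the last position.

- Attention scores have the form $q_i^{\top}R_{ij}k_j+r_{ij}$, and heads have dimension at most $B$. This covers rotary and learned positions.
- MLPs are plain or gated, with SiLU, GELU or tanh activations.
- Each sublayer and the output head may be preceded by LayerNorm or RMSNorm, with stabilizer at least $1/B$.
- Weight matrices have absolute row sums at most $B$. All biases, gains and entries of $p_i$, $R_{ij}$, $r_{ij}$ are bounded by $B$.

The widths and the number of heads are unrestricted.

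**Smoothing.** An adversary picks such a transformer, with embeddings in $[-1+\sigma,1-\sigma]^s$. Independent noise, uniform on $[-\sigma,\sigma]$, is then added once to every embedding coordinate and every output bias. All probabilities include this noise.

**Anchors.** A model that always gives the same answer by a wide margin has no border inputs. We therefore assume that for each $L\ge B$ the auditor is given two *anchors* $y,y'$ of length $2L+1$. They agree in their first $L$ positions and in their last, and they use only the first half of the vocabulary. Some token $u$ is almost surely the greedy answer to $y$ and not to $y'$. The anchors and $u$ do not depend on the noise. One may think of two documents placed between the same preamble and the same question.

**Change detection.** As in Chauvin et al. (2026a), the auditor queries the original model in an *initialization stage*. In a *detection stage* it queries either the same model ($H_0$) or a replacement ($H_1$), and must decide which.

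**Types of changes.** An **$\varepsilon$-change** is a possibly random replacement, drawn independently of the audit given the original model, with the following property. Given the original model, for each prompt and each pair $v\ne v'$, the gap $z_v-z_{v'}$ moves by at least $\varepsilon$ with probability at least $0.9$.

Adding independent $\mathcal N(0,(10\varepsilon)^2)$ noise to all parameters is an $\varepsilon$-change, as one sees by conditioning on everything except the output biases. So is adding $v\varepsilon$ to the bias of each token $v$.

Let $T^*(\varepsilon)$ be the least total cost at which one auditor has both error probabilities at most $1/3$, for every model above and every $\varepsilon$-change.

## 3 Theoretical analysis

**Theorem 3.1 (Token cost).** *In the setting of Section 2, as $\varepsilon\to0$,*
$$T^*(\varepsilon)=\exp\big((1+o(1))\sqrt{2n\ln n}\big).$$

The constants $s,D,B,\sigma$ affect only the $o(1)$ term. The two halves of the theorem are Corollary 4.2 and Theorem 4.3.

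### 3.1 Rationale

To contain a gap of size $e^{-n}$, a family of prompts should have about $e^n$ members, so about $n$ positions must vary. We cannot afford to query the whole family, so we predict it.

In a prompt of length $L$, interactions among $k$ of these positions have size about $L^{-k}$. A polynomial of degree $k\approx n/\ln L$ therefore predicts the gap to within $\varepsilon$. It has about $(n/k)^k=(\ln L)^k$ coefficients, and each request costs about $L$ tokens. The logarithm of the cost is then
$$\ln L+\frac{n\ln\ln L}{\ln L},$$
whose minimum is $(1+o(1))\sqrt{2n\ln n}$. The rest of the paper makes this rigorous and shows that no auditor does better.

### 3.2 Decomposition for transformers: long prompts have low degree

**Lemma 3.2 (Low-degree expansion).** *There are constants $c,C>0$ and a convex complex neighborhood $\Omega$ of $[-1,1]^s$ with the following property. In a prompt of length $2L+1$, take a set $I\subset\{L+1,\dots,2L\}$ of $M\le cL$ positions, and fix the other tokens. As a function of the embeddings $(e^j)_{j\in I}$ placed in $I$, each logit equals $\sum_{i\ge0}Z_i$, where:*

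1. *$Z_i$ is holomorphic on $\Omega^I$, and $|Z_i|\le C(CM/L)^i$ there;*
2. *$Z_i$ is a sum of functions of at most $i$ embeddings each;*
3. *$Z_1=L^{-1}\sum_j\psi_j(e^j)$, with each $\psi_j$ holomorphic and bounded by $C$ on $\Omega$.*

*Proof.* See Appendix B.1. ∎

### 3.3 Existence of border inputs

Put $w=\lceil\ln\ln n\rceil$ and $M=\lceil n\rceil w$. Let $L$ be a multiple of $M$ with $V^4\le L\le\varepsilon^{-1/2}$.

For $0\le t\le L/M$, let $y^t$ agree with $y'$ in its first $L+tM$ positions and with $y$ elsewhere. Bisection at temperature zero finds a $t$ such that the answer to $y^t$ is $u$ and the answer to $y^{t+1}$ is some $v\neq u$. These two prompts agree outside a block $I$ of $M$ positions.

Give each $j\in I$ its own $w$ *probe tokens* from the second half of the vocabulary. This is possible because $Mw\le V/2$ for large $n$. Let $X$ be the set of prompts that agree with $y^t$ outside $I$ and have $y_j$, $y'_j$ or a probe token of $j$ at each $j\in I$. Write $g=z_u-z_v$.

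**Theorem 3.3 (Existence).** *With probability $1-o(1)$:*

1. *throughout $X$, $|g|\le1$, and both $z_u$ and $z_v$ exceed every other logit by at least $M/L$;*
2. *some $x^\circ\in X$ has $|g(x^\circ)|\le\varepsilon/L$.*

*Proof.* See Appendix B.2. ∎

**Takeaway.** Near-ties do not require rounding or hardware noise. In a smoothed model, the crossing found by bisection lies close to an exponentially precise one.

## 4 Annealed Border Search

### 4.1 The initialization stage

Measuring a gap of order one to precision $\varepsilon$ is expensive. A gap already known to be at most $\tau$, however, can be measured to precision $\tau/8$ cheaply at temperature $\tau$. The algorithm therefore cools gradually and discards the prompts whose gaps are too large to measure.

Set
$$k=\Big\lceil\frac{n}{\ln(L/n^2)}\Big\rceil.$$
Let $\Psi(x)\in\mathbb R^N$ list all products of at most $k$ indicators $\mathbf 1\{x_j=a\}$, where the positions $j\in I$ are distinct and $a\ne y_j$ is allowed at $j$.

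We measure gaps by inverse binomial sampling. Query $x$ at temperature $\tau$, one output token at a time, and let $K_u$ count the requests up to the first $u$. Obtain $K_v$ from an independent run. With $h_j=\sum_{i=1}^j1/i$, set
$$Y(x,\tau)=\tau\,(h_{K_v-1}-h_{K_u-1}).$$

After the bisection, start with $S=X$ and $\tau=1$. While $\tau>\varepsilon/100$, do the following.

1. Choose a distribution $\pi$ on $S$ such that $G=\mathbb E_\pi\Psi\Psi^\top$ is invertible on the span of $\Psi(S)$ and $\Psi(x)^\top G^{-1}\Psi(x)\le N$ for all $x\in S$. One exists by the Kiefer–Wolfowitz theorem.
2. Draw $x'\sim\pi$ and measure $Y(x',\tau)$. This gives the estimate $\Psi(x)^\top G^{-1}\Psi(x')\,Y(x',\tau)$ for all $x\in S$ at once. Repeat, and let $\hat g(x)$ be the median of $\lceil C_0\ln|X|\rceil$ averages of $C_0N$ such estimates, where $C_0$ is a large absolute integer constant.
3. Keep the $x\in S$ with $|\hat g(x)|\le\tau/4$, and halve $\tau$.

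Return any $x^*\in S$. Abort if $S$ becomes empty or the number of requests reaches $n^3VN$.

### 4.2 The detection stage

Query $x^*$ a total of $r$ times at temperature $\varepsilon/4$, reading one token each time. Report a change if $u$ or $v$ appears fewer than $r/4$ times.

### 4.3 Analysis: cost and errors

**Theorem 4.1 (Upper bound).** *In the setting of Section 2, with $L$ as in Section 3.3, initialization makes at most $n^3V(\ln L)^{(1+o(1))k}$ requests, each of cost $2L+2$. With probability $1-o(1)$ it returns a prompt $x^*$ with the following properties.*

1. *Its top two tokens are $u$ and $v$, and $|g(x^*)|\le\varepsilon/100$.*
2. *The detection stage has Type-I error at most $2e^{-r/10}$.*
3. *It has Type-II error at most $e^{-r/10}$ against every replacement that moves $g(x^*)$ by at least $\varepsilon$.*

*Proof.* See Appendix B.3. ∎

**Corollary 4.2.** *We have $\ln T^*(\varepsilon)\le(1+o(1))\sqrt{2n\ln n}$. Alternatively, after an initialization of cost $\varepsilon^{-o(1)}$, each detection stage can be run at cost $n^{O(1)}$.*

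*Proof.* With $r=30$, both errors against an $\varepsilon$-change are at most $0.2+o(1)$. For the first claim take $\ln L=(1+o(1))\sqrt{n\ln n/2}$. Then $k\ln\ln L=(1+o(1))\sqrt{n\ln n/2}$ as well. For the second take the least admissible $L$. Then $L=n^{O(1)}$ and $k\ln\ln L=o(n)$. ∎

### 4.4 Annealed Border Search is optimal in the worst case

**Theorem 4.3 (Lower bound).** *Fix $\eta\in(0,1)$, and consider any auditor of total cost at most $T=\lfloor\exp((1-\eta)\sqrt{2n\ln n})\rfloor$. There is a model as in Section 2, with two blocks and width $O(T^5)$, on which the following holds. Against any change that moves every logit by at most $\varepsilon^{1-\eta/4}$, the auditor's two error probabilities sum to at least $1-o(1)$.*

*This remains true if, during initialization, every generated token comes with its exact logit vector.*

*Proof.* See Appendix B.4. ∎

The $\varepsilon$-change that adds $v\varepsilon$ to the bias of token $v$ moves logits by at most $V\varepsilon=\varepsilon^{1-o(1)}$. Theorem 4.3 applies to it for every $\eta$, which completes the proof of Theorem 3.1.

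**Remark 4.4 (On the vocabulary size).** Some growth of $V$ is necessary. A one-block model without positional information depends only on the last token and the token counts. It has at most $V(T+1)^V$ logit vectors on contexts of length at most $T$. For fixed $V$, the bias noise and the coupling at the end of Appendix B.4 then force a cost of at least a positive power of $1/\varepsilon$.

**Corollary 4.5 (Temperature floor).** *In the setting of Section 2, suppose that only temperatures $\tau\ge\tau_{\min}$ are allowed, where $\tau_{\min}\in(0,1]$ may depend on $\varepsilon$. Then the optimal cost is $(1+\tau_{\min}/\varepsilon)^2\,\varepsilon^{o(1)}$.*

*Proof.* See Appendix B.5. ∎

**Takeaway.** In this class, low temperature removes the polynomial cost of detection even when the search is paid for. One output token per request attains the optimal worst-case exponent.

## 5 Related Work

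**Change detection behind APIs.** Gao et al. (2025) cast the problem as two-sample testing, and Chauvin et al. (2026b) use log-probabilities. The closest work is Chauvin et al. (2026a), from which we take border inputs, the low-temperature principle and the two-stage protocol. Their optimality theorem concerns testing at a given tie, and their search analysis assumes that a fixed fraction of prompts are ties. Zhang et al. (2026) emphasize end-to-end cost. For a one-layer discrete attention model, they prove an inverse-square sample bound given a distinguishing prompt. Price et al. (2026) study total variation estimation between autoregressive models.

**Decision boundaries.** Le Merrer and Trédan (2019) used near-boundary inputs to detect tampering with classifiers. Liang et al. (2025) estimate an LLM's margins at given prompts. When an API offers a logit bias, bisection on that bias produces ties directly (Carlini et al., 2024). Our interface has no such control.

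**Number partitioning.** Theorem 3.3 is a nonlinear analogue of the exponential density of random subset sums (Karmarkar et al., 1986; Lueker, 1998). Inverting Theorem 3.1 gives precision $\exp(-(\frac14+o(1))\ln^2T/\ln\ln T)$ from $T$ tokens. This resembles the $\exp(-\Theta(\ln^2T))$ rate of the Karmarkar–Karp algorithm on $T$ numbers, but our lower bound is information-theoretic.

**Techniques.** Smoothed analysis is due to Spielman and Teng (2004). The first-order part of Lemma 3.2 is the $O(1/L)$ influence bound of Hahn (2020). Elimination with an optimal design comes from misspecified linear bandits (Lattimore et al., 2020). The unbiased estimator of a log-probability goes back to DeGroot (1959); see also van Opheusden et al. (2020). Lemma B.1 is a triangular, large-alphabet variant of known rank bounds for low-degree polynomials (Wei, 1991; Ben-Eliezer et al., 2012).

## 6 Conclusion

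For the smoothed, anchored transformers of Section 2, the worst-case cost of black-box change detection is $\exp((1+o(1))\sqrt{2n\ln n})$, and a border input attains it.

The result is asymptotic, and we report no experiments. The $o(1)$ term may be large for realistic depths and norms. We count tokens only: the algorithm enumerates $X$ offline, and cached prefixes are billed in full. The lower bound does not describe one fixed model as $\varepsilon\to0$. Rounding errors, sliding-window attention and expert routing are outside the model.

## A Notations

Positive constants $c,C$ may change from line to line. They and all $o(\cdot)$ terms depend only on $s,D,B,\sigma$, and on $\kappa$ or $\eta$ where these appear. We take $n$ large.

We use two classical inequalities.

- *Bonami's inequality* (O'Donnell, 2014, Chapter 9): a polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EP^4\le9^k(\mathbb EP^2)^2$.
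- *Markov's polynomial inequality*: a real polynomial $H$ of degree at most $K$ satisfies $\sup|H'|\le K^2\sup|H|$ on $[-1,1]$.

## B Proofs

### B.1 Proof of Lemma 3.2

Give each $j\in I$ a complex weight $\lambda_j$, and every other position weight $1$. In every attention head, with scores $S_{ij}$ and values $\mathrm{val}_j$, replace the output at position $i$ by
$$\frac{\sum_{j\le i}\lambda_j\exp(S_{ij})\,\mathrm{val}_j}{\sum_{j\le i}\lambda_j\exp(S_{ij})}.$$
Let $Z(\lambda,e)$ be the resulting logit. The true logit is $Z(\mathbf 1,e)$. If $\lambda_j=0$, no other position sees $j$, so $Z$ does not depend on $e^j$.

Let $\Omega$ be the complex $c$-neighborhood of $[-1,1]^s$ in the sup norm. We claim that for small $c$, the function $Z$ is holomorphic and bounded by $C$ on
$$\Big\{\sum_{j\in I}|\lambda_j|<2cL\Big\}\times\Omega^I.$$

Compare with a reference run in which $\lambda=0$ on $I$ and each $e^j$ is replaced by a point of the real cube within distance $c$. In that run all states and scores are bounded by $C$. Positions $i\le L$ are identical in the two runs.

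Suppose the inputs of some operation differ from the reference by at most $\delta$ in the sup norm, where $\delta$ is below a small constant.

- Affine maps, activations, gates and normalizations are holomorphic there, and their outputs move by at most $C\delta$. For a normalization, the quantity under the square root is at least $1/B$ in the reference run and moves by $O(\delta)$.
- In a head at a position $i>L$, the reference denominator is at least $L/C$. The numerator and denominator move by at most $C(L\delta+\sum_{j\in I}|\lambda_j|)$. So the output is holomorphic and moves by at most $C(\delta+c)$.

No constant depends on the width, and there are $O(D)$ operations in sequence. A small enough $c$ therefore proves the claim.

Let $Z_i(e)$ be the coefficient of $t^i$ in $Z(t\mathbf 1,e)$. Cauchy's estimate on the disk $|t|<2cL/M$ gives (1) and convergence at $t=1$. The Taylor coefficient of $\lambda^\alpha$ can be computed with $\lambda_j=0$ wherever $\alpha_j=0$. It thus depends only on the $e^j$ with $\alpha_j>0$, which gives (2). For (3), set $\psi_j=L\,\partial_{\lambda_j}Z(0,e)$ and apply Cauchy's estimate in $\lambda_j$ alone. ∎

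### B.2 Proof of Theorem 3.3

Fix $\kappa\in(0,1)$. We bound the failure probability by $2\kappa/\sigma+o(1)$. This suffices because $X$ does not depend on $\kappa$.

**The crossing involves only two tokens.** By Lemma 3.2, rewriting the block moves each logit by at most $C_1M/L$, for some $C_1\ge1$. By the bias noise, the probability that three logits lie within $10C_1M/L$ of one another at some prompt of the path $(y^t)$ is
$$O\big((L/M)\,V^3(M/L)^2\big)=o(1).$$
Exclude this event. At the selected $y^t$ we have $0\le g\le2C_1M/L$. Every third logit is therefore more than $8C_1M/L$ below both $z_u$ and $z_v$ there. Part (1) follows.

The token $u$ does not depend on the noise. Using only its bias, we get $|z_u-\max_{a\ne u}z_a|\ge\kappa M/L$ along the whole path, except with probability $2\kappa/\sigma$. Exclude this exception too, and put $F=Lg$. Then
$$F(y^t)\ge\kappa M,\qquad F(y^{t+1})\le-\kappa M.\tag{1}$$

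Condition on the biases and on the embeddings of the first half of the vocabulary. This fixes $t$, $I$ and $v$, and leaves the probe embeddings independent. By Lemma 3.2,
$$F=F_0+\sum_{j\in I}\psi_j(e^j)+R.\tag{2}$$
Here $R$ and, by Cauchy's estimate, its first derivatives on the real cubes are $O(M^2/L)=o(1)$.

**Many tokens act as continuous controls.** By (1) and (2), the bounded numbers $\psi_j(e_{y_j})-\psi_j(e_{y'_j})$ sum to at least $2\kappa M-o(1)$. So at least $cM$ of them exceed $\kappa$. Call these positions *sensitive*.

Let $j$ be sensitive. On every cube of side $2\sigma$ in $[-1,1]^s$, some partial derivative of $\psi_j$ reaches absolute value $c$. Otherwise, Montel's theorem would give a holomorphic limit on $\Omega$ that is constant on a real cube yet varies by at least $\kappa$, contradicting the identity theorem.

Second derivatives are bounded. Hence the noise cube of each probe token of $j$ contains a subcube of constant side on which one partial derivative of $\psi_j$ has constant sign and absolute value at least $c/2$. Call the token *good* if its embedding falls in that subcube. These events are independent and have probability at least some constant $\pi_0>0$.

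Let $m=\lceil2n\rceil$. Since $w\to\infty$ and $M/m\to\infty$, with probability $1-o(1)$ there is a set $I'$ of $m$ sensitive positions with at least $\pi_0w/2$ good tokens each.

Condition on which tokens are good, and on all coordinates of the good tokens except the distinguished one. After an affine change of variable, each good token has an independent uniform parameter $\xi\in[0,1]$. By (2), in every prompt of $X$ containing that token,
$$c\le\partial F/\partial\xi\le C.\tag{3}$$

**Centering.** For a filling $\alpha$ of $I\setminus I'$ by anchor tokens, put $r(\alpha)=F_0+\sum_{j\in I\setminus I'}\psi_j(e_{\alpha_j})$. Switch these positions from $y$ to $y'$ one at a time. By (1), $r$ moves in bounded steps from above $\kappa M/2$ to below $-\kappa M/2$.

Keep a maximal family $\mathcal W$ of these fillings whose values $r(\alpha)$ differ pairwise by at least $1$. The positions in $I'$ contribute $O(m)=o(M)$ to (2). So, whatever embeddings are placed in $I'$, some $\alpha\in\mathcal W$ gives $|F|\le C$.

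**A second-moment argument.** Choose two good tokens at each position of $I'$. A vector $b\in\{0,1\}^m$ selects one token from each pair. Let $E_b$ be the event that $|F(\alpha,b)|\le\varepsilon$ for some $\alpha\in\mathcal W$.

Fix all parameters except one that $b$ uses. By (2) and the separation of $\mathcal W$, only $O(1)$ fillings can give $|F|\le\varepsilon$. By (3), $E_b$ then has conditional probability at most $C\varepsilon$.

If $b\ne b'$, fix all parameters except the two at a position where they differ. Each event depends on only one of these two, and not on the same one. Hence
$$\mathbb P(E_b)\le C\varepsilon,\qquad\mathbb P(E_b\cap E_{b'})\le C\varepsilon^2.$$

For a lower bound, take a large constant $J\ge4$ and fix all but $J$ of the parameters that $b$ uses. Choose $\alpha$ so that $|F|\le C$ when these $J$ parameters equal $1/2$. Use the coordinates
$$\xi_1=\tfrac12+\theta,\qquad\xi_i=\tfrac12+\theta+\zeta_i\quad(2\le i\le J),$$
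with $|\theta|\le1/4$ and $|\zeta_i|\le1/J$. The Jacobian is $1$.

At $\theta=0$ we have $|F|\le2C$, and everywhere $\partial_\theta F\in[cJ,CJ]$. If $J\ge16C/c$, there is a root with $|\theta|\le1/8$ for every $\zeta$. Therefore
$$\mathbb P(E_b)\ge(2/J)^{J-1}\frac{2\varepsilon}{CJ}\ge c\varepsilon.$$

Since $2^m\varepsilon\ge1$, the Cauchy–Schwarz inequality gives
$$\mathbb P\Big(\bigcup_bE_b\Big)\ge\frac{(c\,2^m\varepsilon)^2}{C\,2^m\varepsilon+C\,4^m\varepsilon^2}\ge c.$$

Disjoint pairs of good tokens give $\lfloor\pi_0w/4\rfloor\to\infty$ conditionally independent trials. With probability $1-o(1)$ one of them succeeds, which proves part (2). ∎

### B.3 Proof of Theorem 4.1

Assume the conclusions of Theorem 3.3.

**Approximation.** The coordinates of $\Psi$ span all functions on $X$ of at most $k$ positions, and
$$N\le\big(eM(w+1)/k\big)^k\le(Cw^2\ln L)^k=(\ln L)^{(1+o(1))k}.$$
By Lemma 3.2, $g$ is uniformly within $\rho$ of a linear function of $\Psi$, where
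$$\rho\le(CM/L)^k\le\varepsilon\,(Cw/n)^k.$$
As $\ln L\le n$, we obtain $(1+\sqrt N)\rho=o(\varepsilon)$.

**One measurement.** Let $K$ be geometric on $\{1,2,\dots\}$ with success probability $p=1-q$. Then
$$\mathbb E\,h_{K-1}=\sum_{j\ge1}\frac{q^j}{j}=-\ln p,$$
$$\mathbb E\,h_{K-1}^2=\sum_{j\ge1}q^j\Big(\frac{2h_{j-1}}j+\frac1{j^2}\Big)\le\ln^2p+\frac{\pi^2}6.$$
So $Y(x,\tau)$ has mean $g(x)$ and variance at most $4\tau^2$, whatever the logits.

If $x\in X$ and $|g(x)|\le\tau$, both $u$ and $v$ have probability at least $1/(eV)$. The measurement then uses at most $2eV$ requests in expectation.

**One phase.** We maintain the invariant that $x^\circ\in S$ and $|g|\le\tau$ on $S$. It holds initially.

Put $\mathcal K(x,x')=\Psi(x)^\top G^{-1}\Psi(x')$. For $x\in S$ and $x'\sim\pi$, we have $\mathbb E\,\mathcal K(x,x')\Psi(x')=\Psi(x)$ and $\mathbb E\,\mathcal K(x,x')^2\le N$. Each estimate in step 2 therefore has bias at most $(1+\sqrt N)\rho\le\tau/16$ and second moment at most $5N\tau^2$.

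By Chebyshev's inequality, each average is within $\tau/8$ of $g(x)$ with probability at least $3/4$. The median is within $\tau/8$ with probability at least $1-|X|^{-2}$. If this holds for every $x\in S$, then step 3 keeps $x^\circ$, and every survivor has $|g|\le3\tau/8$. The invariant is preserved.

There are $O(n)$ phases, so the total failure probability is $O(n/|X|)=o(1)$. The expected number of requests made while the invariant holds, including the bisection, is
$$O(nVN\ln|X|)=o(n^3VN).$$
So the cap is reached with probability $o(1)$. This proves (1) and the cost bound.

**Detection.** Under $H_0$, at temperature $\varepsilon/4$, tokens other than $u,v$ have total probability at most $V\exp(-4M/(L\varepsilon))=o(1)$. Each of $u,v$ then has probability at least $0.48$. If the gap moves by at least $\varepsilon$, one of them has probability at most $e^{-3.96}<0.02$. Hoeffding's inequality with deviation $0.23$ gives (2) and (3). ∎

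### B.4 Proof of Theorem 4.3

We construct a random model on which the queries can predict only $e^{o(n)}$ contexts to precision $\varepsilon^{1-\eta}$. So few contexts are unlikely to include a near-tie.

Each generated token evaluates the model at one context. A request evaluates at most one context of length $\ell$, and costs at least $\ell$ if it does. So the audit evaluates at most $T$ contexts, of which at most $Q_\ell=\lfloor T/\ell\rfloor$ have length $\ell$.

**Parameters.** In this proof, $m=\lceil n/\ln^2n\rceil$. For $1\le\ell\le T$, let $k=k_\ell$ be the least even integer that is at least $\ln(2T/\ell)/\ln(m/\sqrt n)$. Then $k\ge2$ and $k=O(\sqrt{n/\ln n})$, so
$$\binom mk\ge(m/\sqrt n)^k\ge2Q_\ell.\tag{4}$$
We have $\ln(m/\sqrt n)=(\frac12-o(1))\ln n$ and $\ln\ell\cdot\ln(2T/\ell)\le\frac14\ln^2(2T)$. Hence, uniformly in $\ell$,
$$k\ln(\ell+k)\le\frac{\ln^2(2T)}{(2-o(1))\ln n}+o(n)=\big((1-\eta)^2+o(1)\big)n.\tag{5}$$

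**The model.** Only the first embedding coordinate is used, and we identify each token with that coordinate. Before smoothing, two tokens $a,b$ in the first half of the vocabulary sit at $0.9$ and $-0.9$, and all others at $0$.

Let $\varphi(t)=t/(1+e^{-t})$ be the SiLU function. For each $\ell\le T$, draw $T^4$ independent neurons
$$x\mapsto\varphi\big(rA_p(x)\big),\qquad A_p(x)=\frac1{\ell+k}\Big(\sum_{i=1}^{\ell}p_ix_i+\sum_{i=\ell+1}^{\ell+k}p_i\Big),$$
with $r$ uniform in $[-1,1]$ and $p$ uniform in $\{\pm1\}^{\ell+k}$. For $x$ of length $\ell$, let $\Phi(x)$ be the vector of their values divided by $20T^5$.

Draw independent standard Gaussian vectors $\gamma_\ell$. Put $\Gamma(x)=\langle\gamma_\ell,\Phi(x)\rangle$ for $x$ of length $\ell\le T$, and $\Gamma=0$ on longer contexts. With $\beta$ the bias noise, the logits are
$$z_u(x)=2\,\mathrm{mean}(x)-1.2+\Gamma(x)+\beta_u,\qquad z_v(x)=\beta_v\quad(v\ne u).$$

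This is a two-block transformer of width $O(T^5)$, without normalization.

1. The vector of position $i$ stores each neuron's sign $p_i$ (zero if $i>\ell$) and the indicators $\mathbf 1\{i=\ell\}$.
2. The first attention layer is zero. The first gated MLP computes $p_ix_i=(\varphi(p_i)-\varphi(-p_i))x_i$.
3. The second attention layer has one-dimensional heads with zero scores. It averages these products and the $x_i$.
4. The second MLP evaluates each neuron, gated by the indicator of its length, and sums the results to give $\Gamma$.

With probability $1-o(1)$ we have $\sum_\ell\|\gamma_\ell\|_1\le T^5$. Then all norm bounds hold with $B=3$, and $|\Gamma|\le1/20$. The prompts $a^{2L+1}$ and $a^Lb^La$ have means at least $0.8$ and at most $0.4$, so they are anchors. Conditioning on this event changes probabilities by $o(1)$, so we work with unconditioned Gaussians.

With probability $1-o(1)$, distinct tokens are at least $V^{-3}$ apart, and so are distinct entries of $\beta$. Fix such smoothing noise.

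**Lemma B.1 (Triangular systems).** *Let $1\le k\le m$ and $1\le N\le\binom mk$. Let $S$ be a set of more than $V^mN^{\lceil m/k\rceil}$ contexts of length $\ell$. Then there are $x^1,\dots,x^N\in S$ and polynomials $f_1,\dots,f_N$ with $f_j(x^i)=0$ for $i<j$ and $f_j(x^j)\ne0$. Each $f_j$ is a product of at most $k$ factors $(x_i-v)$, with distinct coordinates $i$ and with tokens $v$.*

*Proof.* Consider the prefix tree of $S$. A *pruning* is the prefix tree of a subset of $S$ in which every node has at most two children, with one edge marked at each node that has two.

For a leaf of a pruning, take one factor $(x_i-v)$ for each marked edge on its path. Here $i$ is the depth of the edge and $v$ is the label of its unmarked sibling. Order the leaves lexicographically, unmarked edges first. The resulting products are triangular. It therefore suffices to find a pruning with $N$ leaves that use at most $k$ marked edges each.

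Define the Strahler number of a leaf to be $0$. For any other node, take the maximum over its children, and add one if that maximum is attained at least twice.

If the root has number at least $m$, induction gives a pruning in which every path passes exactly $m$ branchings. It has $\binom mk\ge N$ leaves with $k$ marked edges, and we are done.

Otherwise, at each node leave one edge to a child of maximal number unmarked, and mark the rest. The number strictly drops along marked edges, so each path has fewer than $m$ of them. Keep one uniformly random marked edge at each node that has any. Each leaf survives with probability at least $V^{-m}$. So some pruning has more than $N^{\lceil m/k\rceil}$ leaves.

If some node of this pruning reaches $N$ leaves using at most $k$ marked edges, the leaves below that node give the required pruning. Suppose no node does. We show by induction that every node reaches at most $N^j$ leaves using at most $jk$ marked edges.

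Cut such a path just after its $k$-th marked edge, or at its end if it has fewer. Continuing from the cut along unmarked edges gives a leaf within $k$ marked edges, and that leaf determines the cut. So there are at most $N$ cuts, each with at most $N^{j-1}$ continuations. Taking $j=\lceil m/k\rceil$ contradicts the size of the pruning. ∎

For real coefficients $\mathbf c=(c_x)$ on contexts of length $\ell$, define
$$\mu(\mathbf c)=\max_{|J|\le k}\Big|\sum_xc_x\prod_{i\in J}x_i\Big|.$$

**Lemma B.2 (The neurons see every low moment).** *With probability $1-o(1)$ over the neurons, the following holds for all $\ell\le T$. If $\mathbf c$ is supported on at most $2T$ contexts, $\|\mathbf c\|_2\le1$ and $\mu(\mathbf c)\ge e^{-n^{2/3}}$, then*
$$\Big\|\sum_xc_x\Phi(x)\Big\|_2\ge\varepsilon^{(1-\eta)^2+o(1)}.$$

*Proof.* First fix such a $\mathbf c$, assuming only $\mu(\mathbf c)\ge\frac12e^{-n^{2/3}}$. Let $P(p)=\sum_xc_xA_p(x)^k$.

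Complete the maximizing set $J$ to size $k$ using indices above $\ell$. The corresponding Fourier coefficient of $P$ has absolute value $k!\,(\ell+k)^{-k}\mu(\mathbf c)$. By the Bonami and Paley–Zygmund inequalities, with probability at least $9^{-k}/2$,
$$|P(p)|\ge\tfrac12(\ell+k)^{-k}\mu(\mathbf c).$$

Fix such a $p$, and put $H(r)=\sum_xc_x\varphi(rA_p(x))$. The partial fraction expansion of tanh gives
$$\varphi(t)=\frac t2+\sum_{j\ge1\text{ odd}}\frac{2t^2}{t^2+j^2\pi^2}.$$
So the Taylor coefficients of $\varphi$ satisfy $|\varphi_i|\le3\pi^{-i}$ for $i\ge2$. Also $|\varphi_k|\ge2\pi^{-k}$, since $k$ is even.

Truncating $H$ at degree $K=\lceil2n\rceil$ changes it by at most $\varepsilon^2$ on $[-1,1]$. The coefficient of $r^k$ is $\varphi_kP(p)$. Applying Markov's polynomial inequality $k$ times, the truncation has supremum at least $K^{-2k}|\varphi_kP(p)|$. One more application shows that it stays above half its supremum, in absolute value, on an interval of length $1/(2K^2)$.

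We have $(\pi K^2)^k=e^{o(n)}$. By (5), each neuron therefore satisfies $|H(r)|\ge\varepsilon^{(1-\eta)^2+o(1)}$ with probability at least $9^{-k}/(8K^2)\ge1/T$. All $T^4$ neurons fail with probability at most $e^{-T^3}$.

Take a union bound over lengths, supports, and coefficients in $\varepsilon^2\mathbb Z$. There are at most
$$T\,V^{2T^2}(3/\varepsilon^2)^{2T}=e^{o(T^3)}$$
choices. Rounding a general $\mathbf c$ toward zero to this grid changes $\mu$ and $H$ by at most $2T\varepsilon^2$, which is negligible. Finally, the normalization $20T^5$ is $e^{o(n)}$. ∎

Fix neurons satisfying Lemma B.2, and put $\delta=\varepsilon^{1-\eta}$. Taking $\mathbf c$ to be a unit mass and $J=\emptyset$ shows that $\|\Phi(x)\|_2>\delta$ for every $x$ of length at most $T$.

**Lemma B.3 (Few contexts are predictable).** *For every $\ell\le T$ and every subspace $\mathcal H$ of dimension at most $Q_\ell$, at most $e^{o(n)}$ contexts of length $\ell$ satisfy $\mathrm{dist}(\Phi(x),\mathcal H)\le\delta$.*

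*Proof.* Let $Q=Q_\ell$ and $N=2Q$. By (4), $N\le\binom mk\le m^k$, so
$$V^mN^{\lceil m/k\rceil}\le V^mm^{m+k}=e^{o(n)}.$$
Suppose there are more than $V^mN^{\lceil m/k\rceil}$ such contexts, and apply Lemma B.1.

The triangular matrix $\mathsf A=(f_j(x^i))_{j,i}$ has entries of absolute value at most $2^k$ and diagonal entries of absolute value at least $V^{-3k}$. Its singular values are thus at most $N2^k$, and their product is at least $V^{-6kQ}$. Hence its $(Q+1)$-st largest singular value is at least $V^{-6k}/(N2^k)$.

The top $Q+1$ right singular vectors span a space of dimension greater than $\dim\mathcal H$. That space contains a unit vector $\mathbf c$ with $\sum_ic_i\Phi(x^i)\perp\mathcal H$. For this vector,
$$\Big\|\sum_ic_i\Phi(x^i)\Big\|_2\le\sqrt N\,\delta=\varepsilon^{1-\eta-o(1)}.$$

Each $f_j$ is multilinear of degree at most $k$, and the absolute values of its coefficients sum to at most $2^k$. Therefore
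$$\mu(\mathbf c)\ge\frac{\|\mathsf A\mathbf c\|_2}{2^k\sqrt N}\ge\exp\big(-O(\sqrt{n\ln n})\big)\ge e^{-n^{2/3}}.$$
Since $(1-\eta)^2<1-\eta$, this contradicts Lemma B.2. ∎

**The auditor meets no near-tie.** Work under $H_0$, and let $x^{(1)},x^{(2)},\dots$ be the evaluated contexts. Condition on the auditor's coins and on the random numbers used for sampling. Let $\mathcal F_t$ be generated by $\Gamma(x^{(1)}),\dots,\Gamma(x^{(t)})$. Then $x^{(t)}$ is $\mathcal F_{t-1}$-measurable, even if the auditor sees exact logits.

Let $d_t(x)$ be the distance from $\Phi(x)$ to the span of the vectors $\Phi(x^{(i)})$ with $i\le t$ and $x^{(i)}$ of the same length as $x$. By successive Gaussian conditioning, $\Gamma(x)$ given $\mathcal F_t$ is Gaussian with standard deviation $d_t(x)$.

Say that $x$ is *settled at time $t$* if $d_t(x)\le\delta<d_{t-1}(x)$. This event is $\mathcal F_{t-1}$-measurable, because $d_t$ does not depend on the $t$-th answer. Every evaluated context is settled at some time. By Lemma B.3, at most $Te^{o(n)}=e^{o(n)}$ contexts are ever settled.

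Put $\omega=\varepsilon^{1-\eta/2}$. Suppose $x$ is settled at time $t$. Given $\mathcal F_{t-1}$, the probability that $z_u(x)$ is within $\omega$ of another logit is at most $V\omega/\delta$. Summing over $x$ and $t$, the expected number of settled contexts with such a near-tie is at most
$$e^{o(n)}\,V\omega/\delta=\varepsilon^{\eta/2-o(1)}.$$
The other logits are $V^{-3}$ apart. So with probability $1-o(1)$, every evaluated context has top-two gap greater than $\omega$.

By averaging, we can fix the neurons and an admissible $\gamma$ for which this holds with probability $1-o(1)$ over the smoothing and the audit. This is the model of the theorem.

**Coupling.** Consider a context with top-two gap greater than $\omega$, and a change $\Delta$ of its logits with $\|\Delta\|_\infty\le\varepsilon^{1-\eta/4}$. Along $z+\theta\Delta$ for $0\le\theta\le1$, the gap stays above $\omega/2$. In particular the greedy output does not change.

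At temperature $\tau>0$, the derivative in $\theta$ of the output law $p$ has $\ell^1$ norm
$$\frac1\tau\,\mathbb E_p\big|\Delta-\mathbb E_p\Delta\big|\le\frac{4\|\Delta\|_\infty}{\tau}\,Ve^{-\omega/(2\tau)}\le\frac{3V\|\Delta\|_\infty}{\omega}\le3V\varepsilon^{\eta/4}.$$

Couple the audits under $H_0$ and $H_1$ token by token. They diverge with probability at most $o(1)+3TV\varepsilon^{\eta/4}=o(1)$. Hence the two error probabilities sum to at least $1-o(1)$. ∎

### B.5 Proof of Corollary 4.5

**Lower bound.** Use the change that adds $v\varepsilon$ to the bias of token $v$. By Hoeffding's lemma, each generated token contributes at most $(V\varepsilon/\tau_{\min})^2/2$ to the Kullback–Leibler divergence between the two audits. By Pinsker's inequality, the cost is at least
$$\max\{1,\ c\,(\tau_{\min}/(V\varepsilon))^2\}=(1+\tau_{\min}/\varepsilon)^2\varepsilon^{o(1)}.$$

**Upper bound.** Take the least admissible $L$, and modify the algorithm in three places.

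*Bisection.* By the bias noise, all logit gaps on the path $(y^t)$ exceed $1/(LV^3)$ with probability $1-o(1)$. With high probability, each greedy answer is then the most frequent token in $(LV)^{O(1)}$ samples at temperature $1$.

*Elimination.* When $\tau<\tau_{\min}$, replace $Y(x,\tau)$ by the average of $\lceil(\tau_{\min}/\tau)^2\rceil$ copies of $Y(x,\tau_{\min})$. Its mean is still $g(x)$ and its variance is at most $4\tau^2$. Raise the cap on requests by a factor $C(1+\tau_{\min}/\varepsilon)^2$.

*Detection.* Average $\lceil C(1+\tau_{\min}/\varepsilon)^2\rceil$ copies of $Y(x^*,\max\{\varepsilon,\tau_{\min}\})$. Report a change if the average exceeds $\varepsilon/2$ in absolute value. Also stop and report a change if the number of requests exceeds $200eV$ times the number of copies.

Under $H_0$, this cap is exceeded with probability at most $1/100$. The mean and variance bounds for $Y$ hold under both hypotheses. For large $C$, Chebyshev's inequality therefore makes both overall errors less than $1/3$. The total cost is $(1+\tau_{\min}/\varepsilon)^2\varepsilon^{-o(1)}$. ∎
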